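# What Monotonicity and Consistency Cost an Online Cache

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic consistent caching (MCC), introduced by An and Cao, answers each set-based read from one database snapshot, never moves an item backwards, and accepts copies that are at most $s$ writes old. Its known competitive guarantees assume a fixed rule for choosing versions. We determine its online competitive ratio against the optimum that chooses versions freely, for unit-size items, cache size $k\ge3$ and $s\ge1$. The deterministic ratio is exactly $k$. The randomized ratio, against an oblivious adversary, is $\Theta(\log k+\min\{s,k\})$, and the lower bound $\Omega(\min\{s,k\})$ holds even if the online cache is unlimited.

We then trace this cost to its cause. Without monotonicity, the randomized ratio is $\min\{s,\sqrt k\}$ up to a factor $O(\log(ks))$, and a deterministic policy with a doubled cache is $O(\log k)$-competitive for every $s$. That policy can also keep each client's snapshots in order, with the same ratio against the optimum that must do likewise. For $s\ge k$ and up to $k$ clients, this last bound is tight within a factor $O(\log\log k)$.

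## 1 Introduction

A cache in front of a multi-version database makes two kinds of decisions: what to evict, and from which snapshot to answer a read. An and Cao [1] brought both into one scheme, MCC. They considered two rules for the second decision, `Lazy` (the oldest admissible snapshot) and `Eager` (the newest one, whenever the cache cannot answer). They gave an online policy that is $k$-competitive against their offline policy with `Lazy`. That comparison leaves out the cost of the rule itself.

**Example 1:** Let $k=1$, and alternately write and read one item. `Lazy` eventually fetches on every read, although one fetch per $s+1$ reads is enough.

Now let $k=3$. Read $\{a,b\},\{b,c\},\{c,a\}$ cyclically, and write all three items between consecutive reads. `Eager` always finds its two usable copies inconsistent and fetches both items again. Three fetches per $s+1$ reads are enough.

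So with either rule, no eviction policy has a ratio bounded in terms of $k$ against the best MCC schedule. □

How close can an online cache come to that schedule? In paging the ratio is $k$ deterministically, $\Theta(\log k)$ with randomization, and constant with a doubled cache [7, 13].

**Contributions.** We answer the question for MCC and for two neighboring schemes. *Consistent caching* (CC) drops monotonicity. *Snapshot-monotonic caching* (SMC) requires that the snapshots seen by each client never decrease.

In the table, $k\ge3$, $s\ge1$ and $\mu=\min\{s,k\}$. Each scheme is compared with its own offline optimum of capacity $k$.

| Scheme | Deterministic, capacity $k$ | Randomized, capacity $k$ | Either kind, any capacity $\ge2k$ |
|---|---|---|---|
| MCC | $k$ | $\Theta(\log k+\mu)$ | $\Theta(\mu)$ |
| SMC | $k$ | $\Theta(\log k+\mu)$, two or more clients | $O(\log k)$; $\Omega(\log\mu/\log\log\mu)$ with $k$ clients |
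| CC | $k$ | $\min\{s,\sqrt k\}$ up to a factor $O(\log(ks))$ | $O(\log k)$ |

(1) *MCC resists both randomization and memory.* For $s\ge k$, the two together improve the ratio $k$ by only a constant factor. The lower bound uses one client and reads of at most two items. The matching upper bounds also cover per-client monotonicity, which [1] left for future work.

(2) *Consistency alone is polynomially harder than paging.* For $k\le s\le k^{O(1)}$, its randomized ratio is $\sqrt k$ up to a factor $O(\sqrt{\log k})$. The lower bound forces a full cache to store a word of an error-correcting code. The upper bound uses exponential computation.

(3) *With spare capacity, the form of monotonicity matters exponentially.* For $s\ge k$ and a doubled cache, ordering item versions gives ratio $\Theta(k)$. Ordering snapshots gives $O(\log k)$, through a simple deterministic policy.

**Organization.** Section 2 fixes the model. Section 3 gives two policies valid under all three schemes, and Section 4 matches them for MCC. Section 5 treats CC, and Section 6 treats extra capacity.

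**Related Work.** Three lines of work are relevant.

*Consistent caches.* The closest work is [1], preceded by a study of consistent caching over a single-version database [2]. Our lower bounds do not contradict the guarantees in [1], whose benchmark uses `Lazy`. We know of no earlier competitive analysis against free version selection. Pinned snapshots and validity intervals come from TxCache [11].

*Monotonicity.* Monotonic reads are one of the session guarantees of [14]. Ordering a session's snapshots is in the spirit of strong session snapshot isolation [5].

*Online algorithms.* Paging has been extended to requests for all pages of a set [12], to requests for any one page of a set (see [4]), and to expiring pages [10]. Here a request offers a choice among sets, and one choice can restrict later ones. We borrow flush-when-full phases [9, 13], the idea of following a random surviving strategy [3], and the dyadic ranks used to hit intervals online [6].

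## 2 Preliminary

**Database versions.** The database is a finite set of unit-size items. A write updates a set of items and creates the next *snapshot*. Snapshots are numbered $0,1,2,\dots$, and $\mathit{now}$ denotes the current one.

A *copy* is one version of one item. Its *lifetime* is the interval of snapshots that contain it. Its *staleness* is the number of later writes to that item so far. For an item $d$ and a set of items $R$, we write $d@\tau$ and $R@\tau$ for their copies in snapshot $\tau$.

A read is a set $R$ of at most $k$ items, issued by a client. Its *window* $\mathrm{win}(R)$ consists of the snapshots $\tau$ for which every copy in $R@\tau$ has staleness at most $s$. It is an interval ending at $\mathit{now}$.

**Schedules.** A schedule of capacity $K$ assigns to the $i$-th read $R_i$ a snapshot $\tau_i\in\mathrm{win}(R_i)$ and a cache $C_i\supseteq R_i@\tau_i$ of at most $K$ existing copies. Its cost is the number of fetches, $\sum_i|C_i\setminus C_{i-1}|$, where $C_0=\emptyset$. A fetch can always be postponed until the copy is used, so our policies do not depend on prefetching.

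The three schemes are as follows.

- **CC** imposes no further condition.
- **MCC** requires that no client be served an older copy of an item after a newer one. With one client this is the scheme of [1].
- **SMC** requires that each client's snapshots $\tau_i$ be nondecreasing.

Let $\mathrm{opt}_X$ be the least cost of a capacity-$k$ schedule under scheme $X$. Then $\mathrm{opt}_{CC}\le\mathrm{opt}_{MCC}\le\mathrm{opt}_{SMC}$.

**Competitiveness.** An online policy sees reads and writes one at a time. It is *$c$-competitive under $X$* if it obeys $X$ and has expected cost at most $c\cdot\mathrm{opt}_X+b$ on every fixed sequence, with $b$ independent of the sequence.

We use the following facts about paging with an offline cache of size $k$.

- No deterministic algorithm with cache $k$ has ratio below $k$, and LRU with cache $2k$ is 2-competitive [13].
- No randomized algorithm with cache $k$ has ratio below the harmonic number $H_k$, and the marking algorithm is $2H_k$-competitive [7].

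With singleton reads and no writes, all three schemes are paging, so both lower bounds carry over.

Our own lower bounds use Yao's principle [15]. We build a random sequence of $N$ *epochs* over a fixed database. If every deterministic policy has expected cost at least $\alpha N$, and the optimum is always at most $\beta N+k$, then no randomized policy has ratio below $\alpha/\beta$.

## 3 Policies That Only Move Forward

Both policies in this section use nondecreasing snapshots over the whole sequence, and both are compared with $\mathrm{opt}_{CC}$. Their guarantees therefore hold under all three schemes.

**The `Freeze` policy.** The first read of a phase empties the cache and sets $t_0=\mathit{now}$. All reads of the phase are served at $t_0$. A read starts a new phase if its window excludes $t_0$, or if it would bring the number of distinct items in the phase above $k$.

**Theorem 1:** *With capacity $k$, the optimal deterministic ratio is exactly $k$ under each of CC, MCC and SMC, for every $s$.* □

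**Proof:** The lower bound is that of paging. `Freeze` pays at most $k$ per phase. Let $R$ and $R'$ open consecutive phases. It suffices to show that every CC schedule of capacity $k$ fetches after serving $R$ and no later than at $R'$.

If $t_0\notin\mathrm{win}(R')$, then $R'$ needs a copy that did not exist when $R$ was served. Otherwise the reads from $R$ through $R'$ involve more than $k$ items, and one of these was absent from the cache that served $R$. □

**The `Latest` policy.** This policy simulates a paging algorithm $\mathcal A$, with cache size at least $k$, on items. Between reads it holds one copy of each item held by $\mathcal A$. On a read $R$, it feeds the items of $R$ to $\mathcal A$ and then does the following.

1. It fetches current copies of the missing items of $R$, evicting items outside $R$ as needed.
2. It replaces outdated copies of items of $R$ by current ones, and serves $R$ at $\mathit{now}$.
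3. It restores agreement with $\mathcal A$, fetching current copies.

**Proposition 2:** *If $\mathcal A$ is a $c$-competitive demand paging algorithm, then `Latest`, with the same capacity, is $(3c+s+1)$-competitive.* □

**Proof:** Suppose $\mathcal A$ faults $f$ times on $R$. Step 1 fetches at most $f$ items and evicts at most $f$. Step 3 therefore fetches at most $2f$. Forgetting versions turns any CC schedule into a paging schedule, so the paging optimum is at most $\mathrm{opt}_{CC}$.

Step 2 fetches any given copy at most once, since no older copy of that item is held afterwards. When it fetches version $j$ of an item, the optimum serves the same read with one of the versions $j-s,\dots,j$. Hence step 2 costs at most $(s+1)\,\mathrm{opt}_{CC}$ in total. □

## 4 Implications of Monotonicity

We now show that the better of these two policies is optimal for MCC up to a constant factor. The adversary slowly pushes one item $w$ forward. A policy that advances $w$ only as far as necessary pays at every push. A policy that advances it further may pass a hidden point, and monotonicity then carries the advance to many other items.

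**Theorem 3:** *Let $k\ge3$, $s\ge1$ and $m=\min\{s,k-2\}$. Every randomized policy has ratio at least*
$$\frac m2\cdot\frac{2s-m}{2s+m}\ \ge\ \frac m6$$
*in each of the following settings, even if reads have at most two items:*

*(1) MCC with one client and unlimited online capacity;*

*(2) SMC with two clients and online capacity $k$.* □

**Proof:** Take a set $Y$ of $m$ items and a set $Z$ of $k-2-m$ items that are never written. An epoch has $s$ rounds. Each round has its own items $w,x_1,\dots,x_s$, which are reused in later epochs. A round draws $J$ uniformly from $\{1,\dots,s\}$ and proceeds as follows.

1. Write $Y$.
2. Write $\{w\}$. Then write $\{w,x_j\}$ for $j=1,\dots,s$.
3. For $j=1,\dots,J$: write $\{w\}$ if $j>1$, and then read $\{w\}$.
4. Repeat $m$ times: read $\{w,x_J\}$, then $\{x_J,y\}$ for each $y\in Y$, then $\{z\}$ for each $z\in Z$.

In setting (2), one client issues the reads containing $w$ and the other issues the rest.

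Number the copies of $w$ created in the round $w[1],w[2],\dots$. The new copy of $x_j$ is created together with $w[j+1]$. At the $j$-th read of step 3, the current copy is $w[s+j]$.

*Offline cost.* Let $\tau_0$ be the snapshot at the start of the epoch. Keep $Z$ and $Y@\tau_0$ in the cache. In each round, use the other two slots for $w[J]$ and $x_J@\tau_0$.

Serve the reads containing $w$ at the snapshot that created $w[J]$, which still contains $x_J@\tau_0$. Serve all other reads at $\tau_0$. Every copy used has staleness at most $s$.

Each item is served with one copy per epoch, and these copies never get older. In setting (2), both clients also have nondecreasing snapshots. The schedule is thus valid in both settings. It costs at most $m+2s$ per epoch, apart from loading $Z$ once.

*Online cost.* Fix a deterministic policy and the history before a round. Let $w[v_j]$ be the copy served at the $j$-th read of step 3 when $J\ge j$. The index $v_j$ does not otherwise depend on $J$, and the staleness bound gives $v_j\ge j$. Let $G=\{j:v_j=j\}$ and $g=|G|$.

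If $J\in G$, the policy fetches at least $|G\cap[1,J]|$ copies of $w$ in the round.

If $J\notin G$, then $v_J\ge J+1$. By monotonicity, every read $\{w,x_J\}$ is served with the new copy of $x_J$. We claim that the round costs at least $m$.

- In setting (1), each read $\{x_J,y\}$ must also use the new copy of $x_J$. It therefore uses the copy of $y$ created in step 1, which gives $m$ fetches.
- In setting (2), the claim is clear if every repetition in step 4 contains a fetch. Otherwise a single cache serves a whole repetition. A repetition involves $k$ items, so this cache holds exactly one copy of each. Its copy of $x_J$ is the new one, so it holds all $m$ copies created in step 1.

The expected cost of a round is therefore at least
$$\frac{(s-g)m+g^2/2}{s}\ \ge\ m-\frac{m^2}{2s}.$$
An epoch costs at least $sm-m^2/2$ in expectation. Dividing by $m+2s$ gives the bound. □

**Corollary 4:** *Let $k\ge3$ and $s\ge1$. Under MCC, with any number of clients, the optimal randomized ratio with capacity $k$ is $\Theta(\log k+\min\{s,k\})$. The same holds under SMC with at least two clients. With any capacity at least $2k$, the optimal deterministic and randomized ratios under MCC are both $\Theta(\min\{s,k\})$.* □

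**Proof:** Theorem 1 and Proposition 2 give $\min\{k,\,6H_k+s+1\}$ with capacity $k$, using marking. They give $\min\{k,\,s+7\}$ with capacity $2k$, using LRU. The lower bounds follow from Theorem 3 and, for capacity $k$, the paging bound $H_k$. □

As $s\to\infty$, the bound of Theorem 3 tends to $(k-2)/2$. Randomization and unlimited memory together then gain only about a factor of two over `Freeze`.

## 5 Caching with Consistency Alone

Under CC a poor choice of snapshot can be undone. We show that this lowers the randomized ratio to about $\sqrt k$ (Section 5.1), and that for $s\ge\sqrt k$ it lowers it no further (Section 5.2).

### 5.1 A Randomized Policy

**Theorem 5:** *Under CC, some randomized policy of capacity $k$ is $(152\sqrt{k\ln\Lambda}+20)$-competitive, where $\Lambda=3k(s+1)$.* □

**Experts.** Let $q=\lfloor\sqrt{k/\ln\Lambda}\rfloor$. The policy works in phases. Let $t_0$ be the snapshot that was current at the last read of the previous phase, or $0$ in the first phase. Call each $d@t_0$ a *base copy*. Let $B$ be the set of base copies of the items read so far in the phase.

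An *expert* is a string of $10q$ symbols from an alphabet of size $\Lambda$. It maintains a set $E$ of copies, initially empty, and handles a read $R$ as follows.

(i) Add to $E$ the base copies of the items read for the first time in the phase.

(ii) If $|E|\le k$ and $R@\tau\subseteq E$ for some $\tau\in\mathrm{win}(R)$, do nothing more.

(iii) Otherwise, use one symbol to select a set $R@\tau$ with $\tau\in\mathrm{win}(R)$, and add it to $E$. While $|E|>k$, use one symbol to select and remove a copy outside $R@\tau$.

There are at most $ks+1$ distinct sets $R@\tau$, and $|E|\le3k$ throughout. So one symbol, taken modulo the number of options, can express any choice.

An *edit* is the addition or removal of one copy in (iii). An expert *dies* if it runs out of symbols or makes more than $5q$ edits. Each execution of (iii) makes at least one edit, so an expert uses at most two symbols per edit.

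**The policy.** At the start of a phase, empty the cache and order the experts uniformly at random. At each read, update all experts and adopt the set $E$ of the first one still alive. If none is alive, serve the read at $\mathit{now}$ and end the phase. The phases do not depend on the random order.

Fix an optimal CC schedule. We may assume that at each read it evicts no more copies than it fetches, since evictions can wait until space is needed.

**Lemma 6:** *This schedule makes at least $q+1$ fetches in each completed phase.* □

**Proof:** Suppose it makes at most $q$ fetches, and hence at most $q$ evictions. We exhibit an expert that survives the whole phase.

Obtain $G$ from the schedule's current cache by replacing every copy created by snapshot $t_0$ or earlier with the base copy of its item. Then $|G|\le k$. If the schedule serves $R$ at $\tau$, then $\tau'=\max\{\tau,t_0\}$ lies in $\mathrm{win}(R)$ and $R@\tau'\subseteq G$. Non-base copies in $G$ were created after $t_0$ and so were fetched in this phase. At most $q$ of them ever appear.

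Consider the expert that, in (iii), selects $R@\tau'$ and removes only copies outside $G$. Such a copy exists whenever $|E|>k$.

Each removal lowers $|E\setminus G|$, which starts at zero. This quantity can rise in only two ways.

- The schedule evicts a copy. This happens at most $q$ times.
- Step (i) adds a base copy that is not in $G$. Then $G$ holds a non-base copy of that item, so this also happens at most $q$ times.

There are thus at most $2q$ removals. A copy added in (iii) either was removed earlier, or is a non-base copy of $G$ entering $E$ for the first time. There are thus at most $3q$ additions. The expert makes at most $5q$ edits and survives, a contradiction. □

**Proof of Theorem 5:** The set of a live expert differs from $B$ in at most $5q$ copies. Hence $|B|\le k+5q$ as long as some expert is alive.

Apart from new base copies, switching to an expert costs at most $10q$, and following it costs at most $5q$. The last read of the phase costs at most $k$. A phase in which $F$ experts are followed therefore costs at most $2k+5q+15qF$.

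Sort the experts by decreasing time of death. The $i$-th is followed only if it precedes the first $i-1$ in the random order, which has probability $1/i$. So $\mathbb E F\le1+10q\ln\Lambda$, and a phase has expected cost at most $2k+20q+150q^2\ln\Lambda$. By Lemma 6, dividing by $q+1$ bounds the ratio, and $q\le\sqrt{k/\ln\Lambda}<q+1$ gives the claim. □

### 5.2 A Lower Bound from Codes

**Theorem 7:** *Under CC, every randomized policy of capacity $k$ has ratio $\Omega(\min\{s,\sqrt k\})$.* □

We use the following result of Gallager [8, Chapter 2]. There is $\delta>0$ such that, for every large $n$ divisible by 6, some binary linear code of length $n$ has minimum distance at least $\delta n$ and is defined by $n/2$ parity checks on six coordinates each.

Such a code has dimension at least $n/2$. Order its coordinates so that the first $n/2$ bits of a uniformly random codeword are independent and uniform.

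Let $n$ be the largest multiple of 6 with $n\le\min\{s,\sqrt{k/2}\}$. We may assume that $n$ exceeds a large constant, since the theorem is otherwise trivial.

**Items.** There are a set $Y$ of $n^2$ items and a padding set $Z$ that is never written. An epoch has $n$ rounds. Each round has twelve time *slots*, grouped into six *zones* $\{2z-1,2z\}$. Slot $2z-1+\beta$ represents the bit $\beta$ in zone $z$.

Each round has the following items of its own. Some carry *demands*, which are disjoint intervals of slots.

- A *bit item* $b_{v,z}$ for each coordinate $v$ and zone $z$. Its demands are zone $z$ and, separately, each of the ten other slots.
- A *mask* $M_S$ for each nonempty set $S$ of slots. Its demands are the individual slots in $S$.
- *Timers* $u_1,\dots,u_{12}$.
- *Anchor groups* $A_1,\dots,A_{11}$ of $\sigma+1$ items each. We put $A_0=A_{12}=\emptyset$.

Here $\sigma=O(n)$ is the total number of demands minus the number of bit items and masks. Choose $|Z|$ so that $Y$, $Z$ and the items of one round number exactly $k-\sigma$. This is possible because $k\ge2n^2$.

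**Writes.** A round first writes $Y$. Then, for $t=1,\dots,12$, it makes one write to all its bit items, all its masks and $A_{t-1}$, followed by $s+1$ writes to $u_t$. The $s+2$ snapshots so created form slot $t$. Each bit item and mask thus has one copy per slot.

**Reads.** Let $\Phi$ be the CNF formula on variables $\xi_{v,z}$ that expresses two conditions:

- $\xi_{v,1}=\xi_{v,z}$ for every $v$ and $z>1$;
- $\xi_{v_1,1}\oplus\dots\oplus\xi_{v_6,6}=0$ for every parity check $\{v_1,\dots,v_6\}$.

Each clause has at most one variable per zone, and the satisfying assignments correspond to codewords. The round draws a uniformly random codeword $x$. Let $\Phi_j$ be $\Phi$ together with the unit clauses $\xi_{v,1}=x_v$ for $v\le j$.

The list $L_j$ consists of the following reads.

(a) $\{d\}$ for every item $d$ of $Y$, $Z$ and this round.

(b) $A_t\cup\{y\}$ for $1\le t\le11$ and $y\in Y$.

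(c) $\{d,u_t\}\cup A_{t'}$ for each demand $[t,t']$ of each bit item or mask $d$.

(d) $\{M_S\}\cup\{b_{v_i,z_i}\}_i$ for each clause $\bigvee_i(\xi_{v_i,z_i}=\beta_i)$ of $\Phi_j$, where $S=\{2z_i-1+\beta_i\}_i$.

After its writes, the round runs stages $j=0,\dots,n/2$. Stage $j$ repeats the list $L_j$ a total of $n^2$ times.

**Lemma 8:** *Suppose a cache of at most $k$ copies can serve every read in $L_j$, and lacks one of the copies of $Y$ created in this round. Then it holds exactly one copy of each $b_{v,z}$ in zone $z$. The slots of these copies represent a codeword that agrees with $x$ on the first $j$ coordinates.* □

**Proof:** By (a), the cache holds a copy of each of $k-\sigma$ items, so at most $\sigma$ of them have several copies. Each $A_t$ with $1\le t\le11$ therefore contains an item with a single cached copy. If that were its copy from this round, (b) would force all the new copies of $Y$ into the cache. So it is an earlier copy, and every read containing $A_t$ is served no later than slot $t$. For $t=12$ this holds trivially.

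By the staleness bound, every read containing $u_t$ is served no earlier than slot $t$. Hence (c) forces a copy within every demand. These copies, together with one for each remaining item, fill all $k$ places. The cache thus has exactly one copy per demand and no other copy of a bit item or mask.

Define $\xi_{v,z}$ by the slot held for $b_{v,z}$ in zone $z$. The mask forces a read of type (d) to be served in a slot of $S$. The bit item of that zone is held in that slot, so the corresponding literal is true. Thus $\xi$ satisfies $\Phi_j$. □

**Proof of Theorem 7:** *Offline cost.* Let $\tau_0$ be the snapshot at the start of the epoch. In each round, hold $Z$, the copies of $Y$ and of the anchors at $\tau_0$, the current timers, and one copy per demand. For the zone demand of $b_{v,z}$, choose the slot representing $x_v$. This makes $k$ copies, each of staleness at most $n\le s$.

These copies clearly serve (a), and they serve (b) at $\tau_0$. They serve (c) at the last snapshot of the slot chosen for the demand. They serve (d) in the slot of a true literal: the other bit items of the clause belong to other zones, so they are held in that slot too. An epoch costs $n^2+n\cdot O(n)=O(n^2)$, apart from loading $Z$ once.

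*Online cost.* Fix a deterministic policy and the history before a round. Let $p$ be the probability that the round costs at least $n^2$. If $p\ge1/4$, its expected cost is at least $n^2/4$. Assume $p<1/4$.

Call stage $j$ *cheap* if the round has cost less than $n^2$ by the end of that stage. A cheap stage contains a repetition without a fetch. The cache at the start of the first such repetition satisfies the hypotheses of Lemma 8, and so represents a codeword $c^j$.

Both $c^j$ and whether stage $j$ is cheap depend only on $x_1,\dots,x_j$. For $j<n/2$, the bit $x_{j+1}$ is independent of these. So with probability at least $(1-p)/2-p\ge1/8$, stages $j$ and $j+1$ are both cheap and $c^j_{j+1}\ne x_{j+1}$.

In that event $c^{j+1}\ne c^j$, and the policy makes at least $\delta n$ fetches between the two caches. Summing over $j$, the round has expected cost at least $\delta n^2/16$.

An epoch thus costs $\Omega(n^3)$ in expectation, and the ratio is $\Omega(n)$. □

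Together with Theorem 5 and Proposition 2, this determines the randomized ratio under CC up to a factor $O(\log(ks))$.

## 6 A Logarithmic Policy with Extra Capacity

Theorems 3(2) and 7 rely on a completely full cache. We show that spare capacity removes their polynomial cost (Section 6.1), and that our policy is nearly optimal under SMC (Section 6.2).

### 6.1 Ranked Pins

Under SMC, the *session window* of a read $R$ is $\mathrm{sw}(R)=[a,\mathit{now}]$. Here $a$ is the largest left endpoint among the windows of this client's reads so far, including $R$. Under CC, treat each read as coming from its own client, so that $\mathrm{sw}(R)=\mathrm{win}(R)$. In either scheme, every valid schedule serves $R$ within $\mathrm{sw}(R)$.

The policy marks some snapshots as *pins*, numbered $0,1,2,\dots$ within each phase. Pin 0 has rank $\infty$. The rank of pin $i\ge1$ is the exponent of 2 in $i$. Any run of consecutive pins has a unique pin of highest rank.

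> **ALGORITHM 1: The `Pin` policy, with capacity $K>k$**
>
> *To start a phase:* empty the cache, forget all pins, and make $\mathit{now}$ pin 0.
>
> *Upon a read $R$:*
> 1. If $\mathrm{sw}(R)$ contains a pin, let $\tau$ be its pin of highest rank.
> 2. Otherwise let $\tau=\mathit{now}$. If $R@\tau$ is not entirely cached, make $\tau$ the next pin.
> 3. If $R@\tau$ can be added to the cache without eviction, add it and serve $R$ at $\tau$.
> 4. Otherwise empty the cache, fetch $R@\tau$, serve $R$ at $\tau$, and immediately start a new phase.

**Theorem 9:** *For every $s$, `Pin` is*
$$\frac{(K+k)(4r+1)}{K-k+1}\text{-competitive},\qquad r=\lfloor\log_2(K+1)\rfloor+2,$$
*under CC and under SMC with any number of clients. For $K=\lceil(1+\varepsilon)k\rceil$ with $0<\varepsilon\le1$ and $k\ge2$, this is $O(\varepsilon^{-1}\log k)$.* □

**Proof:** Pins are created in increasing order, each while its snapshot is current. Each pin after pin 0 brings a new copy. So pin numbers are at most $K+1$, and there are at most $r$ ranks.

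*Monotonicity.* The snapshots used in a phase are at least as late as those of earlier phases. Suppose that within a phase one client is served at $\tau$ and later at $\tau'<\tau$. Then $\tau'$ is not current, so it is a pin, and it already existed at the first read. Both ends of a client's session window are nondecreasing, so $\tau$ and $\tau'$ both lie in both windows. The first read thus chose $\tau$ as a pin outranking $\tau'$. The second read could then not have chosen $\tau'$.

*Charging.* A phase costs at most $K+k$, and a completed phase uses at least $K+1$ distinct copies. Each such copy $d@\tau$ is first used by a read $R$ for which $\tau$ is a pin. Charge it to the copy $o$ of $d$ with which the optimum serves $R$. The lifetime $I$ of $o$ meets $\mathrm{sw}(R)$.

Let $t_0$ and $t_1$ be the current snapshots at the start and end of the phase. Call $o$ *active* if it is created or overwritten at a snapshot in $(t_0,t_1]$. A copy is active in at most two phases.

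*An inactive copy is charged at most once.* There are two cases. If $I\supseteq[t_0,t_1]$, then $d@\tau=d@t_0$. If $I$ ends before $t_0$, then $\mathrm{sw}(R)$ contains pin 0, so $\tau=t_0$. Either way, only $d@t_0$ can be charged to $o$.

*An active copy is charged at most $2r+1$ times.* Pins inside $I$ contribute only $o$ itself. Let $\tau<\tau'$ be two charging pins on the same side of $I$.

- If they lie after $I$, the read that chose $\tau'$ had the pin $\tau$ in its session window. So $\tau'$ has the higher rank.
- If they lie before $I$, the read that chose $\tau$ had $\tau'$ in its session window. That read came after $I$ began, so $\tau'$ was already a pin. So $\tau$ has the higher rank.

The charging pins on each side thus have distinct ranks, and there are at most $r$ per side.

*Summing.* Suppose the optimum makes $f$ fetches in a completed phase and uses $\alpha$ active copies. It uses at most $k+f$ copies in all, so
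$$K+1\le k+f+2r\alpha.$$
Over all phases, $\sum f\le\mathrm{opt}$ and $\sum\alpha\le2\,\mathrm{opt}$. Hence there are at most $(4r+1)\,\mathrm{opt}/(K-k+1)$ completed phases. □

The proof uses only that windows are intervals ending at $\mathit{now}$. It therefore also covers staleness limits set separately for each transaction, as in TxCache [11].

Under SMC the schedules of `Pin` are valid MCC schedules. This agrees with Theorem 3, because the guarantee here is against $\mathrm{opt}_{SMC}$ rather than $\mathrm{opt}_{MCC}$.

### 6.2 Near-Optimality

**Theorem 10:** *Let $\mu=\min\{s,k\}$ be sufficiently large. Under SMC with at most $k$ clients, every randomized policy has ratio $\Omega(\log\mu/\log\log\mu)$, even with unlimited capacity.* □

**Proof:** We play a version of the game of Theorem 3 at many time scales. Let $h$ be the largest multiple of 4 with $2h^{h+1}\le\mu$, so that $h=\Theta(\log\mu/\log\log\mu)$.

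An epoch has $T=h^h$ *steps*. Each step $e$ has a set $Y_e$ of $h$ *anchor* items. A *block* of level $l\in\{0,\dots,h\}$ is an aligned run of $h^l$ steps. A block of level $l\ge1$ has $h$ children and $h/4$ *games*. Each of its games has its own client and its own set $U$ of $h^{l-1}$ items. An epoch has fewer than $k$ games, and later epochs reuse the items and clients.

Step $e$ begins with a single write. It updates all $Y_{e'}$ with $e'<e$, and the sets $U$ of every block with a child that starts at $e$. Then the games of the blocks that end at $e$ are played one after another. The snapshots they create belong to step $e$.

A game draws $J$ uniformly from $\{1,\dots,h\}$ and proceeds as follows.

1. Write $U$ another $s-h$ times.
2. For $j=1,\dots,J$, write $U$ and then read $U$.
3. Read each anchor of the steps in child $J$, one at a time.

At the $j$-th read of $U$, this set has been written $s+j$ times in the epoch. So the read must be served in child $j$ or later.

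*Offline cost.* Keep all anchors as they were at the start of the epoch. Their staleness stays below $T\le s$. Serve all reads of a game at the first snapshot of child $J$, where the anchors of that child have not yet been written in this epoch. The copies of $U$ at that snapshot have staleness at most $s$ throughout the game. This uses at most $hT+h^{h-1}\le k$ places, and an epoch costs at most
$$hT+\sum_{l=1}^h\frac T{h^l}\cdot\frac h4\cdot h^{l-1}=\frac{5hT}4 .$$

*Online cost.* Fix a deterministic policy and the history before a game of level $l$. Let $G$ be the set of $j$ such that the $j$-th read of $U$, if it occurs, is served in child $j$.

If $|G|\ge h/2$, we count copies of $U$. Different children have different copies, so the expected number used is at least
$$h^{l-1}\cdot\frac1h\sum_{i=1}^{h/2}i\ \ge\ \frac{h^l}8.$$

If $|G|<h/2$, then with probability at least $1/4$ the value $J$ lies outside $G$ and was not drawn in an earlier game of this block. In that event the client has already been served in a child later than $J$. So the $h^l$ anchors of child $J$ are served with copies created in later children of this block. We count these copies, which gives at least $h^l/4$ in expectation.

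No copy is counted twice. The sets $U$ are private to their games. A counted copy of an anchor in $Y_e$, created at step $e'$, determines its block as the smallest one containing $e$ and $e'$. It also determines $J$, and hence the game. All counted copies are created in the current epoch.

An epoch therefore has expected cost at least
$$\sum_{l=1}^h\frac T{h^l}\cdot\frac h4\cdot\frac{h^l}8=\frac{h^2T}{32},$$
and the ratio is at least $h/40$. □

## 7 Conclusion

We have determined the online competitive ratio of MCC with free version selection: exactly for deterministic policies of capacity $k$, and up to constant factors with randomization or with capacity at least $2k$. For $s\ge k$ it is linear in $k$ in all these cases. The cost that survives extra memory comes from ordering item versions, since a doubled cache achieves $O(\log k)$ under both CC and SMC.

Several questions remain open. We do not know the ratio against free version selection in the semi-online model of [1], where reads are known in advance. We also do not know whether the bound of Theorem 5 can be attained in polynomial time, or whether $O(\log k)$ is tight for CC with a doubled cache.
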